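# Low-Rank Orthogonalization as Steepest Descent: The Largest Norm a Sketch Can Realize

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer Muon is steepest descent in the spectral norm. He, Deng and Lu (2025) replace its matrix sign by *low-rank orthogonalization*, which multiplies an $m\times n$ matrix ($m\ge n$) by two blocks of $r$ vectors. We ask whether such a sketched step is, on average, steepest descent in some other norm, and which is the best geometry a sketch can provide. We show that their step misses being a linear minimization oracle by a factor $\Theta((n/r)^{1/4})$, even for the most favorable norm. We then reweight it so that its mean becomes an exact oracle. With $q$ block products, the progress of the new step is a norm equivalent to an explicit infimal convolution of the Schatten $1$-, $q$- and $2q$-norms. No method that uses $q$ adaptive block products can guarantee a larger norm, at any spectrum, beyond a universal constant. In particular, a sketch size of order $r_*(n/r_*)^{1/(2q-1)}$ is necessary and sufficient to match the rank-$r_*$ truncated SVD up to a constant. As an application, we obtain a two-pass low-rank Muon whose iteration complexity under heavy-tailed noise, measured in the Ky Fan norm, does not depend on $m$ or $n$.

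## 1 Introduction

Many recent optimizers for neural networks treat each layer as a matrix variable and address the problem
$$\min_{X\in\mathbb R^{m\times n}} f(X).\tag{1}$$
We take $m\ge n$, transposing if needed. Muon (Jordan et al., 2024) moves along $-\mathrm{msgn}(M)$, where $M$ is a momentum estimate of the gradient. This direction is a linear minimization oracle for the spectral-norm ball (Bernstein and Newhouse, 2024; Pethick et al., 2025). Equivalently, $\mathrm{msgn}(M)$ is a subgradient of the nuclear norm at $M$. The sign of a truncated SVD is likewise a subgradient of a Ky Fan norm (Kravatskiy et al., 2025).

This structure drives the convergence theory. If $\Phi(M)$ is a subgradient of a norm $N$ at $M$, then
$$\langle\nabla f(X),\Phi(M)\rangle\ge N(\nabla f(X))-2N(M-\nabla f(X)),\tag{2}$$
so progress and estimation error are measured in the same norm.

To make the step cheaper, He, Deng and Lu (2025) draw a Gaussian matrix $\Omega\in\mathbb R^{n\times r}$, compute the Q factor $Q$ of $M\Omega$, and use
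$$M_O=Q\,\mathrm{msgn}(Q^TM).\tag{3}$$
They analyze $M_O$ as a perturbation of $\mathrm{msgn}(M)$. Their bounds therefore either contain the error $\|M-QQ^TM\|_*$ or increase $r$ until it is small. Choudhury et al. (2026) remove this test. For a variant with power iterations and Newton–Schulz steps, they show that the expected alignment with $M$ is at least $n^{-3/2}\|M\|_*$, and they obtain the optimal dependence on the accuracy with dimension-dependent constants. Nakamori et al. (2026) study a warm-started low-rank method in the Ky Fan norm.

Each of these works compares the sketch with a norm fixed in advance. We ask instead:

*Does a sketched orthogonalization have a norm of its own, and how large can that norm be?*

For $q$ products with blocks of $r$ vectors, the answer is given by
$$\mathcal N_{q,r}(M):=\min_{M=M_1+M_2+M_3}\Big\{\|M_1\|_*+\frac{r}{(nr)^{1/(2q)}}\|M_2\|_{q}+\frac{r}{n^{1/(2q)}}\|M_3\|_{2q}\Big\},\tag{4}$$
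where $\|\cdot\|_q$ is the Schatten $q$-norm. We prove the following.

- The mean of (3) is not a subgradient map of any norm. Its inexactness factor is $\Theta((n/r)^{1/4})$ (Theorem 1).
- A reweighted step has a mean that is exactly a subgradient of a norm equivalent to $\mathcal N_{q,r}$ (Theorem 2).
- No method with the same access to $M$ does better, even if exactness is not required (Theorem 3). This settles the trade-off between passes and oversampling (Corollary 1).
- With two passes and a fixed sketch size, the resulting Muon has a dimension-free iteration complexity for Ky Fan stationarity (Theorem 4).

The closest precedent for Theorem 2 is due to Carmon et al. (2019). They showed that the mean of a rank-one sketch of matrix multiplicative weights is the gradient of a convex function. We borrow their viewpoint and their sign-flip argument. Convexity is harder for rank $r$, because $A\mapsto\mathrm{tr}(\Omega^TA^p\Omega)^{1/p}$ is in general not convex for $p>2$ (Carlen and Lieb, 2008). We obtain it by combining two known ideas: trace functions with an operator decreasing derivative are submodular (cf. Audenaert et al., 2010), and homogeneous submodular functions are convex (Choquet, 1954).

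Theorem 3 builds on the information recursion of Simchowitz et al. (2018). Their work, Bakshi and Narayanan (2023), and Kacham and Woodruff (2023) bound the number of queries or rounds needed to approximate leading singular directions. Theorem 3 concerns a different quantity, and it is sharp for every number of passes, block size and spectrum.

Section 2 fixes the notation and the model, Section 3 states the results, and Section 4 proves them. We work in exact arithmetic and report no experiments.

## 2 Notation and Assumptions

The singular values of $M$ are $s_1(M)\ge\dots\ge s_n(M)$. We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, and $\|M\|_{(r)}=\sum_{i\le r}s_i(M)$ for the Ky Fan norm. A rank-$r$ truncated SVD is denoted by $[M]_r$, and $\mathrm{msgn}(M)=UV^T$ for a reduced SVD $M=U\Sigma V^T$.

Throughout, $q\ge1$ and $1\le r\le n$ are integers, and
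$$p:=2q,\qquad \kappa:=(n/r)^{1/p}.$$
The letters $c,C$ denote positive universal constants that may change from line to line. They never depend on $m,n,r$ or $q$.

**Definition 1.** A *$(q,r)$-method* is a randomized algorithm that accesses $M\in\mathbb R^{m\times n}$ only through $q$ passes. In each pass it adaptively chooses a block $V$ of at most $r$ vectors and receives either $MV$ (a right pass) or $M^TV$ (a left pass). It returns a matrix $Z$ of rank at most $r$, with $\mathbb E\|Z\|^2\le1$ for every $M$. Its *mean* is $\Phi(M):=\mathbb E Z$.

**Definition 2.** Let $N$ be a norm and $\lambda\ge1$. A method is a *$\lambda$-oracle for $N$* if
$$\langle M',\Phi(M)\rangle\le N(M')\quad\text{and}\quad\langle M,\Phi(M)\rangle\ge N(M)/\lambda\qquad\text{for all }M,M'.$$
It is an *exact oracle* if $\lambda=1$.

Exactness means that $\Phi(M)\in\partial N(M)$, so that $-\Phi$ is a linear minimization oracle for the unit ball of the dual norm. The normalization in Definition 1 fixes the curvature cost of a step. A larger $N$ therefore means more guaranteed progress.

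Only Section 3.4 uses the following assumptions, which are those of He, Deng and Lu.

**Assumption 1.** We have $f\ge f_{\rm low}>-\infty$, and $\|\nabla f(X)-\nabla f(Y)\|_*\le L_*\|X-Y\|$ for all $X,Y$.

**Assumption 2.** For some $\sigma>0$ and $\alpha\in(1,2]$, the stochastic gradient satisfies $\mathbb E\,G(X;\xi)=\nabla f(X)$ and $\mathbb E\|G(X;\xi)-\nabla f(X)\|_F^\alpha\le\sigma^\alpha$.

## 3 Steepest Descent with Low-Rank Orthogonalization

We first examine the step (3), then modify it and show that the modification is optimal. Finally, we use it in Muon.

### 3.1 Low-Rank Orthogonalization as an Inexact Oracle

The step (3) is a $(2,r)$-method, with passes $M\Omega$ and $M^TQ$. The next theorem, proved in Section 4.1, measures its distance from an oracle.

**Theorem 1.** *Let $r<n$.*

*(a) The step (3) is not an exact oracle for any norm.*

*(b) If it is a $\lambda$-oracle for some norm, then $\lambda\ge\frac1{26}(n/r)^{1/4}$.*

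*(c) It is a $C(n/r)^{1/4}$-oracle for $\|\cdot\|_{(r)}$.*

**Remark 1.** The step (3) is perfect on matrices of rank $r$. Adding small singular values contaminates $Q$ and can lower the alignment, whereas a unitarily invariant norm can only increase.

### 3.2 Reweighted Low-Rank Orthogonalization

Define
$$\chi(t):=\frac{t^{q-1}}{1+t^{q-1}/\kappa},\qquad H(t):=\int_0^t\chi(u)\,du.$$
Algorithm 1 performs $q$ steps of subspace iteration and weights the resulting directions by $\chi$. The universal constant $C_0$ is fixed in Section 4.2 and can be absorbed into the step size.

> **Algorithm 1: Reweighted Low-Rank Orthogonalization**
>
> **Input:** matrix $M$, sketch size $r$, number of passes $q$.
>
> 1. Draw $\Omega\in\mathbb R^{n\times r}$ with independent Gaussian entries of mean $0$ and variance $1/n$.
> 2. Set $Y_0=\Omega$, $Y_1=MY_0$, $Y_2=M^TY_1$, and so on alternately up to $Y_q$. If $Y_q=0$, return $0$.
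> 3. Compute a reduced SVD $Y_q=\sum_j y_j^q\,a_jb_j^T$, with $y_j>0$.
> 4. Find the $\tau>0$ with $\sum_jH(y_j/\tau)=r$, and set $\omega=r\big/\sum_j(y_j/\tau)\chi(y_j/\tau)$.
> 5. Set $\widehat Z=\omega\sum_j\chi(y_j/\tau)\,y_j^{1-q}\,Y_{q-1}b_ja_j^T$, and transpose it if $q$ is odd.
>
> **Output:** $Z=\widehat Z/C_0$.

The cost is $O(qmnr)$ operations plus one monotone scalar equation. The following guarantee is proved in Section 4.2.

**Theorem 2.** *Algorithm 1 is a $(q,r)$-method. It is an exact oracle for the unitarily invariant norm $N(M)=r\,\mathbb E[\tau]/C_0$, and*
$$c\,\mathcal N_{q,r}(M)\le N(M)\le26\,\mathcal N_{q,r}(M)\qquad\text{for all }M.$$

**Remark 2.** For $q=2$ and $S=Y_2^TY_2$,
$$\widehat Z=\omega\,M\Omega\,\big(\tau I+(r/n)^{1/4}S^{1/4}\big)^{-1}\mathrm{msgn}(M^TM\Omega)^T.$$
This matrix has the same row and column spaces as (3). Only the $r\times r$ core differs, and its singular values are no longer equal.

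### 3.3 Optimality

The next theorem, proved in Section 4.3, applies to every method, whether or not it is an oracle.

**Theorem 3.** *Suppose that a $(q,r)$-method and a norm $N$ satisfy $\langle M,\Phi(M)\rangle\ge N(M)$ for all $M$. Let $O_1,O_2$ be independent Haar orthogonal matrices. Then*
$$\mathbb E\,N(O_1MO_2^T)\le26\,\mathcal N_{q,r}(M)\qquad\text{for all }M.$$
*In particular, $N\le26\,\mathcal N_{q,r}$ if $N$ is unitarily invariant.*

The sign of the exact truncation $[M]_{r_*}$ has alignment $\|M\|_{(r_*)}$. Theorems 2 and 3 determine how much of this a sketch can guarantee.

**Corollary 1.** *For $1\le r_*\le n$, let*
$$\gamma:=\min\Big\{1,\ \frac r{r_*}\Big(\frac{r_*^2}{nr}\Big)^{1/(2q)},\ \frac r{r_*}\Big(\frac{r_*}{n}\Big)^{1/(2q)}\Big\}.$$
*Algorithm 1 satisfies $\langle M,\Phi(M)\rangle\ge c\gamma\|M\|_{(r_*)}$ for all $M$. No $(q,r)$-method satisfies such an inequality with a factor larger than $26\gamma$.*

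**Remark 3.** (i) A constant factor is attainable if and only if
$$r\gtrsim r_*\,(n/r_*)^{1/(2q-1)}.$$
Thus one pass needs $r\gtrsim n$, and two passes need $r\gtrsim r_*^{2/3}n^{1/3}$. Without oversampling, the number of passes must be of order $\log(n/r_*)$. By contrast, $r=2r_*+1$ already gives a constant factor in the Frobenius error bound of Halko et al. (2011) that He, Deng and Lu use.

(ii) Theorem 3 does not cover warm starts, or methods that read $M$ other than through block products.

### 3.4 Low-Rank Muon

We now use Algorithm 1 inside Muon, with a fixed sketch size and no test on the approximation error.

> **Algorithm 2: Reweighted Low-Rank Muon**
>
> **Input:** $X^0$, sketch size $r$, number of passes $q$, step size $\eta>0$, weight $\theta\in(0,1]$.
>
> For $k=0,1,2,\dots$:
>
> 1. Set $M^k=(1-\theta)M^{k-1}+\theta G(X^k;\xi^k)$ if $k\ge1$, and $M^0=G(X^0;\xi^0)$.
> 2. Apply Algorithm 1 to $M^k$ with a fresh sketch to obtain $Z^k$.
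> 3. Set $X^{k+1}=X^k-\eta Z^k$.

Section 4.4 proves the following bound.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Let $q\ge2$, $1\le r_*\le n$ and $\epsilon>0$. Run Algorithm 2 with*
$$r=\big\lceil r_*(n/r_*)^{1/(2q-1)}\big\rceil,\qquad\theta=\min\Big\{1,\Big(\frac{\epsilon}{\sqrt{r_*}\,\sigma}\Big)^{\frac\alpha{\alpha-1}}\Big\},\qquad\eta=\frac{\epsilon\theta}{L_*}.$$
*Let $\iota_K$ be uniform on $\{0,\dots,K-1\}$. Then $\mathbb E\|\nabla f(X^{\iota_K})\|_{(r_*)}\le C\epsilon$ whenever*
$$K\ge\frac1\theta\max\Big\{\frac{L_*(f(X^0)-f_{\rm low})}{\epsilon^2},\ \frac{\sqrt{r_*}\,\sigma}{\epsilon}\Big\}.$$

**Remark 4.** The rate $O(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ has the same exponent as those of He, Deng and Lu and of Choudhury et al. Here the iteration count involves neither $m$ nor $n$.

If the true gradients have rank at most $r_*$, the conclusion holds in the nuclear norm, although the noise and the momentum may have full rank. In general, the Ky Fan norm can be smaller than the nuclear norm by a factor $n/r_*$.

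Given Theorem 2, the proof is the usual one for normalized momentum methods (Cutkosky and Mehta, 2020; Hübler et al., 2026).

## 4 Proof of the Main Results

Theorem 3 is proved independently of the other theorems, so we use it freely. We rely on three standard facts.

- **(F1)** Let $e\in[0,1]$, with the convention $A^0=I$. If $0\preceq A\preceq B$, then $A^e\preceq B^e$ (Löwner–Heinz). If $A\succeq0$ and $\|K\|\le1$, then $K^TA^eK\preceq(K^TAK)^e$ (Hansen, 1980).
- **(F2)** Let $\Gamma$ be a standard Gaussian matrix with $r$ columns. Then $\mathbb E\|A\Gamma\|\le\|A\|_F+\sqrt r\|A\|$ (Halko et al., 2011, Proposition 10.1). By Gaussian concentration, $\|A\Gamma\|$ is sub-Gaussian about its mean with variance proxy $\|A\|^2$. If $\Gamma$ has $\ell\le r$ rows, then $\mathbb E\,s_\ell(\Gamma)\ge\sqrt r-\sqrt\ell$ (Davidson and Szarek, 2001).
- **(F3)** For independent standard Gaussians $z_i$, weights $d_i\ge0$ and $t>0$, we have $\mathbb P\big(\sum_i d_i(z_i^2-1)\le-t\big)\le\exp\big(-t^2/(4\sum_i d_i^2)\big)$ (Laurent and Massart, 2000).

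Let $\Omega$ be as in Algorithm 1, with rows $g_i^T$. For $s\in[0,\infty)^n$, put $\Sigma=\mathrm{diag}(s)$ and
$$S=S(s):=\Omega^T\Sigma^p\Omega=\sum_is_i^pg_ig_i^T.$$
Let $y_1\ge y_2\ge\cdots$ be the eigenvalues of $S^{1/p}$. Sums over $j$ run over the positive eigenvalues. For an index set $J$, let $\Omega_J$ consist of the rows in $J$, and let $\Sigma_J$ be the corresponding principal submatrix. Finally, put $\ell=\lceil r/2\rceil$ and $[\ell]=\{1,\dots,\ell\}$.

**Lemma 1.** *Let $s_1\ge\dots\ge s_n\ge0$.*

*(i) For every $J$, we have $\Omega_J^T\Sigma_J^{p-2}\Omega_J\preceq\|\Omega_J\|^{2/q}(\Omega_J^T\Sigma_J^p\Omega_J)^{1-1/q}$.*

*(ii) Let $\zeta=\sqrt{n/r}\,s_\ell(\Omega_{[\ell]})$. Then $y_j\ge\zeta^{1/q}s_j/\kappa$ for $j\le\ell$, and $\mathbb P(\zeta\ge c)\ge c$.*

*(iii) Suppose that $s_\ell>0$, and put*
$$\tilde s_i=\min\{s_i,s_\ell\},\qquad\tilde S=S(\tilde s),\qquad\mu=\frac1n\sum_i\tilde s_i^p,\qquad R=\frac{r\|\tilde S\|}{\mathrm{tr}\,\tilde S}\in[1,r].$$
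*Then $\mathbb ER^4\le C$ and $\mathbb P(\|\tilde S\|\ge\mu/2,\ R\le C)\ge c$.*

*Proof.* (i) Apply (F1) with $K=\Omega_J/\|\Omega_J\|$, $A=\Sigma_J^p$ and $e=1-1/q$.

(ii) We have
$$y_j^q=s_j(\Sigma^q\Omega)\ge s_j(\Sigma_{[\ell]}^q\Omega_{[\ell]})\ge s_j^q\,s_\ell(\Omega_{[\ell]})=s_j^q\zeta\kappa^{-q}.$$
For $r\ge2$, (F2) gives $\mathbb E\zeta\ge1-\sqrt{2/3}>1/6$. For $r=1$, $\mathbb E\zeta=\sqrt{2/\pi}$. Also $\mathbb E\zeta^2\le(n/r)\mathbb E\|g_1\|^2=1$. The Paley–Zygmund inequality finishes the proof.

(iii) The weights $d_i=\tilde s_i^p/(n\mu)$ sum to one and are at most $1/\ell\le2/r$. Moreover, $\tilde S/\mu=\Gamma^T\mathrm{diag}(d)\Gamma$ with $\Gamma=\sqrt n\,\Omega$. Hence (F2) gives $\mathbb E(\|\tilde S\|/\mu)^4\le C$.

Since $r\sum_id_i^2\le2$, (F3) shows that the event $\mathcal E=\{\mathrm{tr}\,\tilde S\ge r\mu/2\}$ fails with probability at most $e^{-r^2/32}$. On $\mathcal E$ we have $\|\tilde S\|\ge\mu/2$ and $R\le2\|\tilde S\|/\mu$. Therefore $\mathbb ER^4\le C+r^4e^{-r^2/32}\le C$. The last claim follows from $\mathbb P(\mathcal E)\ge1-e^{-1/32}$ and Markov's inequality. ∎

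The next lemma is the source of exactness. It holds for every fixed $\Omega$.

**Lemma 2.** *The function $F(s):=\mathrm{tr}\,H(S(s)^{1/p})$ is continuous, coordinatewise nondecreasing and convex on $[0,\infty)^n$. For each index set $J$, its restriction to $(0,\infty)^J\times\{0\}$ is smooth, and*
$$\partial_iF(ts)=s_i^{p-1}\,g_i^TS^{1/p-1}\chi(tS^{1/p})\,g_i\qquad(i\in J,\ t>0).\tag{5}$$
*Here functions of $S=S(s)$ are taken on its range.*

*Proof.* Continuity is clear, and monotonicity follows from Weyl's monotonicity of eigenvalues. On the stated set, $S$ is positive definite on the fixed subspace $\mathrm{span}\{g_i:i\in J\}$. So $F$ is smooth there, and
$$\partial_iF(s)=s_i^{p-1}g_i^T\psi(S)g_i,\qquad\psi(x):=x^{1/p-1}\chi(x^{1/p})=\frac1{x^{1/2}+x^{1-1/p}/\kappa}.$$
This gives (5).

Let $\mathcal H$ be the Hessian of $F$ at $s\in(0,\infty)^n$. By (F1), the denominator of $\psi$ is operator increasing, so $\psi$ is operator decreasing. Increasing $s_j$ increases $S$, and hence $\mathcal H_{ij}\le0$ for $i\ne j$. Since $\chi$ is nondecreasing, (5) is nondecreasing in $t$, and hence $(\mathcal Hs)_i\ge0$. Thus, for every $z$,
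$$z^T\mathcal Hz=\sum_i\frac{(\mathcal Hs)_i}{s_i}z_i^2-\frac12\sum_{i\ne j}\mathcal H_{ij}s_is_j\Big(\frac{z_i}{s_i}-\frac{z_j}{s_j}\Big)^2\ge0.$$
Convexity extends to the closed orthant by continuity. ∎

In the next two subsections we write $M=U\Sigma V^T$, where $\Sigma=\mathrm{diag}(s)$ has nonincreasing entries and $V$ is $n\times n$ orthogonal. Since $V^T\Omega$ has the law of $\Omega$, we may change coordinates so that $V=I$. Then $Y_q^TY_q=S(s)$, and the two meanings of $y_j$ agree.

### 4.1 Proof of the Main Results in Section 3.1

**Proof of Theorem 1.** The step (3) satisfies $\langle M,M_O\rangle=\|Q^TM\|_*$. If $M$ has rank $r$, then $M_O=\mathrm{msgn}(M)$ almost surely.

(a) Let $M_0=\mathrm{diag}(I_r,0)$ and $M=\mathrm{diag}(I_r,1/2,0)$. An exact oracle would satisfy
$$\mathbb E\|Q^TM\|_*=N(M)\ge\langle M,\Phi(M_0)\rangle=r.$$
However, $\|Q^TM\|_*\le r$, with equality only if $Q$ spans the first $r$ coordinate vectors. This event has probability zero, because row $r+1$ of $M\Omega$ is almost surely nonzero.

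(b) Every partial isometry $M$ of rank $r$ satisfies $N(M)\ge\langle M,\Phi(M)\rangle=r$ and $\mathcal N_{2,r}(M)\le r(r/n)^{1/4}$. Theorem 3, applied to $N/\lambda$, gives $r/\lambda\le26\,r(r/n)^{1/4}$.

(c) Since $M_O$ has rank at most $r$ and norm at most one, $\langle M',\Phi(M)\rangle\le\|M'\|_{(r)}$. For the other inequality, take $q=2$ and $Z'=Y_1S^{-3/4}Y_2^T$. Then $Z'=QQ^TZ'$ and $\langle M,Z'\rangle=\mathrm{tr}\,S^{1/4}$. Lemma 1(i) gives $\|Z'\|=\|\Sigma\Omega S^{-1/4}\|\le\|\Omega\|^{1/2}$. By Lemma 1(ii),
$$\|Q^TM\|_*\ge\|\Omega\|^{-1/2}\sum_jy_j\ge\frac12\Big(\frac{\zeta}{\|\Omega\|}\Big)^{1/2}\Big(\frac rn\Big)^{1/4}\|M\|_{(r)}.$$
By Lemma 1(ii), (F2) and Markov's inequality, $\zeta/\|\Omega\|\ge c$ with probability at least $c$. Taking expectations completes the proof. ∎

### 4.2 Proof of the Main Results in Section 3.2

**Proof of Theorem 2.** Let $M\ne0$. Almost surely all $g_i$ are nonzero, and then $\tau=\tau(s)$ is the unique solution of $F(s/\tau)=r$. We set $\tau(0)=0$. For $t>0$ and $a\in(0,1]$,
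$$\tfrac12\min\{t^{q-1},\kappa\}\le\chi(t)\le\min\{t^{q-1},\kappa\},\qquad\chi(at)\ge a^p\chi(t),\qquad H(t)\le t\chi(t)\le H(2t).\tag{6}$$
In particular, $\omega\le1$.

When $s_\ell>0$, let $\tilde y_j\le y_j$ be the eigenvalues of $\tilde S^{1/p}$, so that $\sum_j(\tilde y_j/\tilde y_1)^p=r/R$. When $s_\ell=0$, the tail terms below vanish and their estimates are not needed.

*Step 1: the second moment.* If $q=1$, then $\|\widehat Z\|\le\|\Omega\|$, which has a bounded second moment by (F2). Let $q\ge2$. Then $\|\widehat Z\|=\omega\|\Sigma^{q-1}\Omega B\|$, where $B=\sum_j\chi(y_j/\tau)y_j^{1-q}b_jb_j^T$. By (6),
$$\|B\|\le\tau^{1-q},\qquad BS^{1-1/q}B\preceq\kappa^2I.$$
We split the rows into the head $[\ell]$ and the tail $J=\{\ell+1,\dots,n\}$. For the head, Lemma 1(i) and (F1) give
$$\|\Sigma_{[\ell]}^{q-1}\Omega_{[\ell]}B\|\le\kappa\|\Omega_{[\ell]}\|^{1/q}=\big(\sqrt{n/r}\,\|\Omega_{[\ell]}\|\big)^{1/q}.$$
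For the tail, $\Omega_J^T\Sigma_J^p\Omega_J\preceq\tilde S\preceq S$. Using both bounds on $B$, we obtain
$$\|\Sigma_J^{q-1}\Omega_JB\|\le\|\Omega\|^{1/q}\min\{(\tilde y_1/\tau)^{q-1},\kappa\}\le2\|\Omega\|^{1/q}\chi(\tilde y_1/\tau).$$
Since $\chi(t)\le1+t\chi(t)$, the definition of $\omega$ and (6) give
$$2r\ge\omega\sum_j\chi(y_j/\tau)\ge\omega\sum_j\chi(\tilde y_j/\tau)\ge\omega\,\chi(\tilde y_1/\tau)\,\frac rR.$$
Consequently,
$$\|\widehat Z\|\le\big(\sqrt{n/r}\,\|\Omega_{[\ell]}\|\big)^{1/q}+4R\,\|\Omega\|^{1/q}.$$
Now use $x^{1/q}\le1+x$, (F2), Lemma 1(iii) and the Cauchy–Schwarz inequality. They give $\mathbb E\|\widehat Z\|^2\le C_0^2$ for a universal constant $C_0$. So Algorithm 1 is a $(q,r)$-method.

*Step 2: exactness.* Let $D=S^{1/p-1}\chi(S^{1/p}/\tau)$. Then $\widehat Z$ equals $U$ times the matrix $\omega\Sigma^{q-1}\Omega D\Omega^T\Sigma^q$ or its transpose.

Changing the sign of one row of $\Omega$ preserves the law of $\Omega$ and leaves $S$, $D$ and $\omega$ unchanged. Hence the off-diagonal entries of this matrix have mean zero. Its diagonal entries are
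$$\phi_i=\omega s_i^{p-1}g_i^TDg_i\ge0.$$
By (5), $\phi_i=\omega\,\partial_iF(s/\tau)$ on the support of $s$, and $\phi_i=0$ elsewhere. Thus
$$\mathbb E\widehat Z=U\,\mathrm{diag}(\mathbb E\phi),\qquad\langle s,\phi\rangle=\omega\sum_jy_j\chi(y_j/\tau)=r\tau.$$
In particular, $\langle M,\Phi(M)\rangle=N(M)$.

Let $x\in[0,\infty)^n$ be nonzero, and let $x'$ be its restriction to the support of $s$. Then $F(x'/\tau(x))\le r=F(s/\tau)$. By the convexity in Lemma 2, $\langle\phi,\,x'/\tau(x)-s/\tau\rangle\le0$, that is,
$$\langle x,\phi\rangle\le r\,\tau(x).$$
For any $M'$, von Neumann's trace inequality gives $\langle M',\mathbb E\widehat Z\rangle\le\langle x,\mathbb E\phi\rangle$, where $x$ is a suitable ordering of the singular values of $M'$. The rows of $\Omega$ are exchangeable, so $\mathbb E\tau(x)$ does not depend on the ordering. Hence $\langle M',\Phi(M)\rangle\le N(M')$.

It follows that $N(M')=\max_M\langle M',\Phi(M)\rangle$ is sublinear. It depends only on the singular values and is positive away from zero. So $N$ is a unitarily invariant norm, and the method is an exact oracle for it.

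*Step 3: the size of $N$.* The upper bound is Theorem 3. For the lower bound, put $t_j=y_j/(2\tau)$. By (6),
$$\sum_j\min\{t_j^q,\kappa t_j\}\le2\sum_jH(y_j/\tau)=2r.\tag{7}$$

For the head, put $x_j=\zeta^{1/q}s_j/(2\tau)$ for $j\le\ell$. Lemma 1(ii) and (7) give
$$\sum_{j\le\ell}\min\big\{\sqrt{r/n}\,x_j^q,\ x_j\big\}\le2r.$$
Split $x=x^{(1)}+x^{(2)}$ according to which term attains the minimum, so that $\|x^{(1)}\|_1\le2r$ and $\|x^{(2)}\|_q^q\le2\sqrt{nr}$. Then (4) gives $\mathcal N_{q,r}(\mathrm{diag}(x))\le4r$, that is, $\zeta^{1/q}\mathcal N_{q,r}([M]_\ell)\le8r\tau$. Taking expectations and using Lemma 1(ii),
$$N(M)\ge c\,\mathcal N_{q,r}([M]_\ell).$$

For the tail, put $\tilde t_j=\tilde y_j/(2\tau)\le t_j$. If $\tilde t_1\ge1$, then $\min\{\tilde t_j^q,\kappa\tilde t_j\}\ge\tilde t_1(\tilde t_j/\tilde t_1)^p$, and (7) yields $\tilde t_1\le2R$. This bound also holds if $\tilde t_1<1$. Hence $\tau\ge\|\tilde S\|^{1/p}/(4R)$, and Lemma 1(iii) gives
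$$N(M)\ge c\,r\mu^{1/p}\ge c\,rn^{-1/p}\|M-[M]_\ell\|_p\ge c\,\mathcal N_{q,r}(M-[M]_\ell).$$
Adding the two bounds and using the triangle inequality completes the proof. ∎

### 4.3 Proof of the Main Results in Section 3.3

The hard input is the $n\times n$ matrix
$$X=W+\sum_{i=1}^ns_iu_iv_i^T,\qquad s_i\in\{0\}\cup[1,\infty).\tag{8}$$
Here $W$ has independent centered Gaussian entries of variance $1/n$, the $u_i$ and $v_i$ are uniform unit vectors, and all of these are independent. The law of $X$ is invariant under left and right orthogonal transformations.

In the next two lemmas we fix the random seed of a method with $q$ passes, and let $T_j$ be the transcript of its first $j$ passes. Let $\mathcal R_j$ be the span of the right queries and of the answers to the left queries in $T_j$. Define $\mathcal L_j$ symmetrically.

- If the last pass is a right pass, let $P$ be the orthogonal projector onto $\mathcal R_q$, and put $X'=XP$ and $w_i=v_i$.
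- Otherwise, let $P$ be the orthogonal projector onto $\mathcal L_q$, and put $X'=PX$ and $w_i=u_i$.

In both cases $P$ has rank at most $qr$. The side of the last pass and $P$ are already determined by $T_{q-1}$, and this is what makes the exponents sharp.

The first lemma uses a conditioning argument familiar from message passing (Rangan et al., 2019).

**Lemma 3.** *We have $\mathbb E[X\mid T_q]=\mathbb E[X'\mid T_q]$.*

*Proof.* Let $\mathcal K_j$ be the group of orthogonal matrices that fix $\mathcal R_j$ pointwise. We claim that, given $T_j$, the law of $X$ is invariant under right multiplication by $\mathcal K_j$. This holds for $j=0$.

Assume the claim for $j-1$. Given $T_{j-1}$, we may represent $X$ as $X_0O$, with $O$ Haar on $\mathcal K_{j-1}$ and independent of $X_0$.

Suppose that pass $j$ is a right query $V$. Then $\mathcal K_j$ is determined by $T_{j-1}$. Replacing $O$ by $OO'$ with $O'\in\mathcal K_j$ changes neither the law of $O$ nor the answer $X_0OV$.

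Suppose instead that pass $j$ is a left query $V$ with answer $Y$. Given $X_0$ and $Y$, the matrix $O$ is uniform on $\{O\in\mathcal K_{j-1}:OY=X_0^TV\}$, which is a left coset of $\mathcal K_j$.

In both cases the claim follows for $j$. If the last pass is a right pass, apply the claim to $2P-I\in\mathcal K_q$ to get $\mathbb E[X(I-P)\mid T_q]=0$. The other case is symmetric. ∎

**Lemma 4.** *If $s_i\ge1$, then $\mathbb E\|Pw_i\|^2\le\frac{2r}n(2s_i)^{2q-2}$.*

*Proof.* Condition on all the other spikes and drop the index $i$. Let $I_j$ be the Kullback–Leibler divergence of the law of $(u,v,T_j)$ from its law when $suv^T$ is deleted from $X$. Under the second law, $T_j$ is independent of $(u,v)$. Note that $I_0=0$.

Let $\Pi$ be a fixed orthogonal projector of rank at most $d$. A standard Gaussian vector $z$ is a uniform unit vector times an independent length whose square has mean $n$. So Jensen's inequality gives
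$$\mathbb E\exp\big(\tfrac n4\|\Pi v\|^2\big)\le\mathbb E\exp\big(\tfrac14\|\Pi z\|^2\big)\le e^{d/2}.$$
Now let $\Pi$ and the choice of $w\in\{u,v\}$ depend on $T_j$. The Donsker–Varadhan inequality yields
$$\mathbb E\|\Pi w\|^2\le\frac4n\Big(I_j+\frac d2\Big).\tag{9}$$

Suppose that pass $j$ is a right pass. Let $\Pi$ project onto the part of its query orthogonal to the earlier right queries, and let $\Pi'$ project onto the orthogonal complement of the earlier left queries. The new information in the answer is $\Pi'X\Pi$.

Given $(u,v,T_{j-1})$, the block $\Pi'W\Pi$ is orthogonal to all earlier measurements of $W$. Its coordinates are therefore still independent centered Gaussians of variance $1/n$. The spike shifts their mean by $s\Pi'uv^T\Pi$, so the conditional divergence is at most $\frac{ns^2}2\|\Pi v\|^2$. A left pass is symmetric.

The chain rule and (9) now give
$$I_j\le I_{j-1}+2s^2\Big(I_{j-1}+\frac r2\Big),\qquad\text{so}\qquad I_j+\frac r2\le\frac r2(1+2s^2)^j.$$
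Apply (9) to $P$, with $j=q-1$ and $d=qr$:
$$\mathbb E\|Pw\|^2\le\frac{2r}n\big((1+2s^2)^{q-1}+q-1\big)\le\frac{2r}n(2+2s^2)^{q-1}\le\frac{2r}n(2s)^{2q-2}.\qquad∎$$

**Proof of Theorem 3.** Run the method on $O_1MO_2^T$ and rotate its output back. This gives a $(q,r)$-method that satisfies the hypothesis for the norm $\mathbb EN(O_1\,\cdot\,O_2^T)$. We may therefore assume that $N$ is unitarily invariant. By padding inputs with zero rows and deleting those rows from the output, we may also assume that $m=n$. The hypothesis implies
$$N(M)\le\min\{\|M\|_*,\ r\|M\|\}.\tag{10}$$

We claim that
$$N(M)\le13r\qquad\text{if }\ \|2M\|_q^q\le\sqrt{nr}\ \text{ or }\ \|2M\|_p^p\le n.\tag{11}$$
By homogeneity, (10) and (11) bound $N$ by $26$ times each of the three terms in (4). The theorem then follows from the triangle inequality.

To prove (11), let $s$ list the singular values of $M$, with those below $1$ replaced by $0$, and put $\Sigma=\mathrm{diag}(s)$. By (10), $N(M)\le r+N(\Sigma)$. Let $X$ be as in (8), and let $\mathcal U$ and $\mathcal V$ have columns $u_i$ and $v_i$.

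We first bound $\mathbb EN(X)$ from below. Let $A=\mathcal U^T\mathcal U$ and $A'=\mathcal V^T\mathcal V$. By sign and permutation symmetry, $\mathbb EA^{1/2}=aI$ for some $a>0$. Since $\mathrm{tr}\,A=n$ and $\mathbb E\,\mathrm{tr}\,A^2=2n-1$, Hölder's inequality gives $n\le(na)^{2/3}(2n)^{1/3}$. Thus $a^2\ge1/2$. By Jensen's inequality and unitary invariance,
$$\mathbb EN(X)\ge\mathbb EN(\mathcal U\Sigma\mathcal V^T)=\mathbb EN(A^{1/2}\Sigma A'^{1/2})\ge a^2N(\Sigma)\ge\tfrac12N(\Sigma).\tag{12}$$

We next bound $\mathbb EN(X)$ from above. Let $Z$ be the output on $X$. It is a function of the seed and $T_q$, so Lemma 3 gives
$$\mathbb EN(X)\le\mathbb E\langle X,Z\rangle=\mathbb E\langle X',Z\rangle.$$
Recall that $Z$ has rank at most $r$ and that $\mathbb E[\|Z\|^2\mid W,\mathcal U,\mathcal V]\le1$. By (F2), the matrix $W$ contributes at most $r\,\mathbb E\|W\|\le2r$. For the spikes we treat the two cases of (11) separately.

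*Case 1: $\|2M\|_q^q\le\sqrt{nr}$.* By the Cauchy–Schwarz inequality and Lemma 4, the spikes contribute at most
$$\sum_is_i\,\mathbb E\big[\|Z\|\,\|Pw_i\|\big]\le\sqrt{\frac r{2n}}\sum_i(2s_i)^q\le r.$$

*Case 2: $\|2M\|_p^p\le n$.* By (F2), $\mathbb E\|W\|^2\le5$. A copy of $W$ is obtained from $\mathcal U$ by scaling its columns by independent factors with a common mean of at least $\sqrt{2/\pi}$. Jensen's inequality therefore gives $\mathbb E\|\mathcal U\|^2\le5\pi/2<8$, and likewise for $\mathcal V$. Since $\|Z\|_F\le\sqrt r\|Z\|$, the spikes contribute at most
$$\sqrt r\;\mathbb E\Big[\|Z\|\max\{\|\mathcal U\|,\|\mathcal V\|\}\Big(\sum_is_i^2\|Pw_i\|^2\Big)^{1/2}\Big]\le4\sqrt r\Big(\frac r{2n}\sum_i(2s_i)^p\Big)^{1/2}\le3r,$$
again by the Cauchy–Schwarz inequality and Lemma 4.

In both cases $\mathbb EN(X)\le6r$. By (12), $N(\Sigma)\le12r$, which proves (11). ∎

**Proof of Corollary 1.** Hölder's inequality gives $\|M\|_{(r_*)}\le r_*^{1-1/t}\|M\|_t$ for $t\in\{1,q,2q\}$. Applying it to the three terms of (4) shows that $\mathcal N_{q,r}\ge\gamma\|\cdot\|_{(r_*)}$. Equality holds for partial isometries of rank $r_*$, as one sees by placing the whole matrix in the cheapest term. The two claims now follow from Theorems 2 and 3. ∎

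### 4.4 Proof of the Main Results in Section 3.4

**Proof of Theorem 4.** The chosen $r$ satisfies $r_*\le r\le n$, $\gamma=1$ and $r(nr)^{-1/p}\le2r_*^{1-1/q}$. Since $q\ge2$, every matrix $E$ satisfies $\|E-[E]_{r_*}\|_q\le r_*^{1/q-1/2}\|E\|_F$. Taking $M_1=[E]_{r_*}$ and $M_2=E-[E]_{r_*}$ in (4) gives $\mathcal N_{q,r}(E)\le3\sqrt{r_*}\|E\|_F$. By Theorem 2, Corollary 1 and (10),
$$c\|E\|_{(r_*)}\le N(E)\le\min\big\{\|E\|_*,\ C\sqrt{r_*}\|E\|_F\big\}.\tag{13}$$

Let $E^k=M^k-\nabla f(X^k)$. Assumption 1, inequality (2) and $\mathbb E\|Z^k\|^2\le1$ give
$$\mathbb Ef(X^{k+1})\le\mathbb Ef(X^k)-\eta\,\mathbb EN(\nabla f(X^k))+2\eta\,\mathbb EN(E^k)+\frac{L_*\eta^2}2.\tag{14}$$
With $\beta=1-\theta$ and $\Xi^j=G(X^j;\xi^j)-\nabla f(X^j)$, we have
$$E^k=\beta^k\Xi^0+\theta\sum_{j=1}^k\beta^{k-j}\Xi^j+\sum_{j=1}^k\beta^{k-j+1}\big(\nabla f(X^{j-1})-\nabla f(X^j)\big).$$
Lemma 1 of He, Deng and Lu (2025) states that
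$$\|A+B\|_F^\alpha\le\|A\|_F^\alpha+\alpha\|A\|_F^{\alpha-2}\langle A,B\rangle+2\|B\|_F^\alpha.$$
The $\Xi^j$ are martingale differences. Applying this inequality repeatedly, the Frobenius norm of the middle term of $E^k$ has $\alpha$-th moment at most $2\theta^{\alpha-1}\sigma^\alpha$. The last term has expected nuclear norm at most $L_*\eta/\theta$. Hence, by (13),
$$\mathbb EN(E^k)\le C\sqrt{r_*}\,\sigma\big(\beta^k+\theta^{1-1/\alpha}\big)+\frac{L_*\eta}\theta.$$
Summing (14) over $k=0,\dots,K-1$, we obtain
$$\mathbb EN(\nabla f(X^{\iota_K}))\le\frac{f(X^0)-f_{\rm low}}{\eta K}+\frac{5L_*\eta}{2\theta}+C\sqrt{r_*}\,\sigma\Big(\frac1{\theta K}+\theta^{1-1/\alpha}\Big).$$
With the stated $\theta$, $\eta$ and $K$, each term is at most $C\epsilon$. The first inequality in (13) completes the proof. ∎

## References

- K. Audenaert, F. Hiai and D. Petz. Strongly subadditive functions. *Acta Mathematica Hungarica*, 128, 2010.
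- A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.
- J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
- E. A. Carlen and E. H. Lieb. A Minkowski type trace inequality and strong subadditivity of quantum entropy II: Convexity and concavity. *Letters in Mathematical Physics*, 83, 2008.
- Y. Carmon, J. C. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019. arXiv:1903.02675.
- G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 5, 1954.
- S. Choudhury, X. Cheng, M. Takáč, S. Na and M. Kolar. Muon with Nesterov momentum: Heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884, 2026.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, 2001.
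- N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.
- F. Hansen. An operator inequality. *Mathematische Annalen*, 246, 1980.
- C. He, Z. Deng and Z. Lu. Low-rank orthogonalization for large-scale matrix optimization with applications to foundation model training. arXiv:2509.11983, 2025.
- F. Hübler, T. Pethick and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*, 2023.
- A. Kravatskiy et al. The Ky Fan norms and beyond: Dual norms and combinations for matrix optimization. Preprint, 2025.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.
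- T. Nakamori et al. Orth-Dion: Eliminating geometric mismatch in distributed low-rank spectral optimization. arXiv:2605.16341, 2026.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65, 2019.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
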